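# Sharp limits on inertia and constant step sizes in hybrid steepest descent algorithms for split minimization problems

Claude

*Autonomous unpublished manuscript*

**MSC Classification:** 47H10; 47J25; 65K10; 90C25

**Abstract.** Zhou, Tan and Li proved strong convergence of two inertial hybrid steepest descent algorithms for split monotone variational inclusions, under a condition that makes the inertial term asymptotically negligible. We study how far this condition can be relaxed when the first inclusion is a convex minimization problem treated by a proximal step, and the second is one treated by a proximal or gradient step. The step size is constant, as their adaptive step is when $AA^*$ is a multiple of the identity and the relaxation parameter is fixed. Let $s$ be the normalized step size. Each algorithm converges strongly on all such problems, for every inertial sequence in $[0,1)$ bounded away from $1$, if and only if $s\le 4/3$. For constant inertia $\alpha\in(0,1)$, the exact condition is $s<2(1+\alpha)/(1+2\alpha)$. The same limits hold for weak convergence of the classical inertial forward–backward method in convex composite minimization.

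**KEYWORDS:** forward–backward method, hybrid steepest descent method, inertial technique, sharp step size, strong convergence

## 1 | INTRODUCTION

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Moudafi [2] embedded it in the split monotone variational inclusion problem (SMVIP):

$$\text{find } x\in\mathcal H_1 \text{ such that } 0\in f_1(x)+B_1(x)\ \text{ and }\ 0\in f_2(Ax)+B_2(Ax).$$

Here $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, $f_i$ is inverse strongly monotone and $B_i$ is maximal monotone. Put $W_i=(I+\gamma B_i)^{-1}(I-\gamma f_i)$. The basic method alternates $W_1$ with the step $I-\lambda A^*(I-W_2)A$.

Zhou, Tan and Li [3] combined these two steps with the adaptive step size of López et al. [4], the hybrid steepest descent method of Yamada [5] and the inertial extrapolation of Alvarez and Attouch [6]. They obtained two strongly convergent algorithms, one for each order of the steps. Their inertial coefficients $\alpha_n$ and descent coefficients $\beta_n\to0$ must satisfy

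$$\frac{\alpha_n}{\beta_n}\|x_n-x_{n-1}\|\to0. \tag{1}$$

The inertial term is thus negligible compared with a term that itself vanishes. This raises two questions. For which step sizes can (1) be deleted? Does the answer depend on the order of the steps?

We consider convex minimization data and a constant step size. Apart from the descent term, the first algorithm is then the inertial forward–backward method, of the same form as FISTA [7]. The second is an inertial version of the backward–forward method [8]. Let $s$ be the step size multiplied by the Lipschitz constant of the gradient. Without inertia, the admissible range is $0<s<2$. With inertia, the following is known for the forward–backward order.

- For $s\le1$, any inertial sequence in $[0,1)$ bounded away from $1$ gives weak convergence; see Johnstone and Moulin [9].
- For $1<s<2$, the results of Lorenz and Pock [10] and Attouch and Cabot [11] for monotone operators allow constant inertia with $1-3\alpha>\frac s2(1-\alpha)^2$. For minimization problems, the usual estimate of objective value plus kinetic energy gives $s(1+\alpha)<2$. Both conditions exclude $\alpha$ near $1$ as soon as $s>1$.
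- Liang, Luo and Schönlieb [12] found steps up to about $s=1.3$ effective with full inertia and restarts. They use a safeguard that can shrink the step back to $s=1$.

Scalar quadratics give the classical restriction

$$s<s_*(\alpha):=\frac{2(1+\alpha)}{1+2\alpha}, \tag{2}$$

whose right side decreases to $4/3$ as $\alpha\uparrow1$. Such a test need not be sufficient: the heavy ball method can cycle at parameters that are stable on quadratics [13]. Goujaud, Dieuleveut and Taylor [14] studied this issue numerically for several methods, including Nesterov's method without a proximal term. Our concern is the case in which both steps are nonlinear.

We prove two results, each for both orders. First, (1) can be replaced by $\sup_n\alpha_n<1$ exactly when $s\le4/3$. No monotonicity of $\{\alpha_n\}$ is needed, so arbitrary restart rules are allowed. Second, (2) is the exact condition for constant inertia. To our knowledge, both results are new even for the inertial forward–backward method without the descent term. The proofs use explicit energies. Their weights were found from the viewpoint of multipliers and interpolation inequalities [13, 15], but are verified directly.

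Section 2 collects standard facts and Sect. 3 states the algorithms. Section 4 contains the main theorems and Sect. 5 their applications. Section 6 gives the examples that establish sharpness.

## 2 | PRELIMINARIES

All Hilbert spaces are real. For vectors we abbreviate $x\cdot y=\langle x,y\rangle$ and $x^2=\|x\|^2$. Identities and inequalities between real quadratic forms remain valid for vector arguments, by expansion in an orthonormal basis. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

The next two lemmas can be found in Bauschke and Combettes [16].

**Lemma 1.** Let $g$ be convex with $s$-Lipschitz gradient. For all $x,y$,

$$\Delta(x,y):=g(y)-g(x)-\nabla g(x)\cdot(y-x)-\tfrac1{2s}\big(\nabla g(y)-\nabla g(x)\big)^2\ge0,$$

and

$$\big(\nabla g(x)-\nabla g(y)\big)\cdot(x-y)\ge\tfrac1s\big(\nabla g(x)-\nabla g(y)\big)^2, \tag{3}$$

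$$g(y)\le g(x)+\nabla g(x)\cdot(y-x)+\tfrac s2(y-x)^2. \tag{4}$$

**Lemma 2.** Let $\varphi$ be proper, convex and lower semicontinuous, and let $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$.

(I) The mapping $I-\operatorname{prox}_\varphi$ is $1$-Lipschitz and is the gradient of a convex function.

(II) If $p_n\in\partial\varphi(x_n)$, $p_n\to0$ and $x_n\rightharpoonup x$, then $x$ minimizes $\varphi$.

## 3 | THE ALGORITHMS

We assume that the solution set $\Omega$ of the SMVIP is nonempty, that $\gamma>0$, and that the following hold.

(A1) $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator.

(A2) $f_1=0$ and $B_1=\partial\psi_1$, where $\psi_1$ is proper, convex and lower semicontinuous.

(A3) For some proper, convex, lower semicontinuous $\psi_2$, one of the following holds:

- (a) $f_2=0$ and $B_2=\partial\psi_2$. In this case put $L=1$.
- (b) $B_2=0$ and $f_2=\nabla\psi_2$ is $\vartheta_2$-inverse strongly monotone. In this case put $L=\gamma/\vartheta_2$.

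(A4) $h:\mathcal H_1\to\mathcal H_1$ is $L_1$-Lipschitz, $D:\mathcal H_1\to\mathcal H_1$ is Lipschitz and $\eta$-strongly monotone, $\tau\ge0$ and $\tau L_1<\mu\eta$.

Then $F=\mu D-\tau h$ is Lipschitz and strongly monotone. Hence there is a unique $x^*\in\Omega$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{5}$$

The control conditions are as follows.

(C1) $\{\beta_n\}\subset(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$.

(C2) $\alpha_n\ge0$ and $\sup_n\alpha_n<1$.

The coefficients $\alpha_n$ may depend on the iterates. Fix $\lambda>0$ and $x_0,x_1\in\mathcal H_1$. We run the two algorithms of [3] with step size $\lambda$ and without stopping tests.

**Algorithm 1.** For $n\ge1$, compute

$$\begin{cases}u_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=W_1\big(u_n-\lambda A^*(I-W_2)Au_n\big),\\ x_{n+1}=y_n-\beta_nFy_n.\end{cases}$$

**Algorithm 2.** For $n\ge1$, compute

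$$\begin{cases}u_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=W_1u_n,\\ y_n=z_n-\lambda A^*(I-W_2)Az_n,\\ x_{n+1}=y_n-\beta_nFy_n.\end{cases}$$

The *normalized step size* is $s=\lambda L\|A\|^2$.

**Remark 1.** The adaptive step in [3] is $\sigma_n\|r\|^2/\|A^*r\|^2$, where $r$ is the current residual of $W_2$. Suppose that $\sigma_n\equiv\sigma$ and that $AA^*$ is a multiple of the identity, as in the signal recovery experiment of [3]. Then the adaptive iterations coincide with those above, and $s=\sigma L$. In case (b), the parameter ranges of [3] produce every $s\in(0,2)$.

**Lemma 3.** There are nonnegative proper convex lower semicontinuous functions $\varphi,g$ such that $W_1=\operatorname{prox}_\varphi$, the gradient $\nabla g=\lambda A^*(I-W_2)A$ is $s$-Lipschitz, and $\Omega=\{\varphi=0\}\cap\{g=0\}$.

*Proof.* By (A3) and Lemma 2 (I), $I-W_2$ is the $L$-Lipschitz gradient of a convex function $\Psi$, whose minimizers are the fixed points of $W_2$. Take $\varphi=\gamma(\psi_1-\min\psi_1)$ and $g=\lambda(\Psi\circ A-\min\Psi)$. □

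In both algorithms we can now write $y_n=u_n-p_n-q_n$, where

$$\begin{aligned}&p_n\in\partial\varphi(y_n),\quad q_n=\nabla g(u_n)&&\text{in Algorithm 1},\\ &p_n\in\partial\varphi(z_n),\quad q_n=\nabla g(z_n)&&\text{in Algorithm 2}.\end{aligned}$$

Put $v_n=y_n-y_{n-1}$, $b_n=\beta_nFy_n$ and $e_n=\alpha_nb_{n-2}-(1+\alpha_n)b_{n-1}$. Then

$$u_n=y_{n-1}+\alpha_nv_{n-1}+e_n,\qquad p_n+q_n=\alpha_nv_{n-1}-v_n+e_n. \tag{6}$$

## 4 | CONVERGENCE ANALYSIS

Throughout this section, $n$ is large enough for all indices to make sense. Set

$$r_n=v_n^2+q_n^2,\qquad R_n=\sum_{j=0}^4r_{n-j},\qquad N_n=\sum_{j=0}^4b_{n-j}^2,$$

$$M_n=(y_n-x^*)^2+R_n+N_n.$$

We write $O_n$ for any term of absolute value at most $C\sqrt{R_nN_n}$.

**Definition 1.** A real sequence $\{E_n\}$ is an *energy* if $0\le E_n\le CM_n$ and

$$E_n-E_{n-1}\le-c\,(v_n^2+v_{n-1}^2)+O_n. \tag{7}$$

**Lemma 4.** Assume (C1) and (C2). If a run of Algorithm 1 or 2 has an energy, then $x_n\to x^*$.

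*Proof.* We use the weights $k_n=\sum_{j\ge1}\alpha_{n+1}\cdots\alpha_{n+j}$, as in [11]. They are bounded and satisfy $k_{n-1}=\alpha_n(1+k_n)$. For $\xi_n=x_{n+1}+k_n(x_{n+1}-x_n)$ we obtain

$$\xi_n-\xi_{n-1}=-(1+k_n)(p_n+q_n+b_n),\qquad(\xi_n-y_n)^2\le C(v_n^2+N_n).$$

In either algorithm, the monotonicity of $\partial\varphi$ and (3) give

$$(p_n+q_n)\cdot(y_n-x^*)\ge\tfrac1sq_n^2-q_n\cdot(p_n+q_n)\ge\tfrac1{2s}q_n^2-\tfrac s2(p_n+q_n)^2.$$

Combining these relations with (6) yields

$$\begin{aligned}(\xi_n-x^*)^2-(\xi_{n-1}-x^*)^2&\le2(\xi_n-\xi_{n-1})\cdot(\xi_n-x^*)\\&\le-\tfrac1sq_n^2-2(1+k_n)\,b_n\cdot(y_n-x^*)+C(v_n^2+v_{n-1}^2+N_n).\end{aligned} \tag{8}$$

Let $\hat R_n=\sum_{j=0}^4(5-j)r_{n-j}$ and $\hat N_n=\sum_{j=0}^4(5-j)b_{n-j}^2$. Then

$$\hat R_n-\hat R_{n-1}\le6r_n-R_n,\qquad\hat N_n-\hat N_{n-1}\le6b_n^2-N_n.$$

Define

$$V_n=(\xi_n-x^*)^2+\Lambda E_n+\tfrac1{6s}\hat R_n+\Lambda'\hat N_n.$$

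Choose $\Lambda$ so large that (7) absorbs the velocity terms in (8) and leaves $-v_n^2/s$. Then choose $\Lambda'$ so large that Young's inequality absorbs $\Lambda O_n+CN_n$. This gives $cM_n\le V_n\le CM_n$ and

$$V_n-V_{n-1}\le-c(R_n+N_n)-2(1+k_n)\,b_n\cdot(y_n-x^*)+Cb_n^2. \tag{9}$$

By (A4),

$$b_n\cdot(y_n-x^*)\ge\beta_n\big[(\mu\eta-\tau L_1)(y_n-x^*)^2+Fx^*\cdot(y_n-x^*)\big]$$

and $b_n^2\le C\beta_n^2\big(1+(y_n-x^*)^2\big)$. Since $\beta_n\to0$, there are $c_1,c_2>0$ such that, for large $n$,

$$(1+c_1\beta_n)V_n\le V_{n-1}+\beta_n\omega_n, \tag{10}$$

where

$$\omega_n=-2(1+k_n)Fx^*\cdot(y_n-x^*)+C\beta_n-c_2R_n/\beta_n.$$

We have $\omega_n\le c_1V_n/2+C$. Thus (10) gives $V_n\le\max\{V_{n-1},2C/c_1\}$, so $\{y_n\}$ is bounded and $b_n\to0$.

Suppose that $\omega_n\ge\varepsilon>0$ along a subsequence. Along it, $R_n\le C\beta_n\to0$, so $q_n\to0$, and $p_n\to0$ by (6). Pass to a further subsequence with $y_n\rightharpoonup\hat y$. The points at which $p_n$ and $q_n$ are taken differ from $y_n$ by vectors tending to zero. Lemma 2 (II), applied to $\varphi$ and $g$, gives $\hat y\in\Omega$. Now (5) contradicts $\omega_n\ge\varepsilon$. Hence $\limsup_n\omega_n\le0$.

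For every $\varepsilon>0$ and all large $n$, (10) therefore gives

$$(V_n-\varepsilon)^+\le\frac{(V_{n-1}-\varepsilon)^+}{1+c_1\beta_n}.$$

As $\sum_n\beta_n=\infty$, we obtain $V_n\to0$, and so $x_{n+1}=y_n-b_n\to x^*$. □

We now construct four energies. In each case the bound $E_n\le CM_n$ follows from the same observation. For $n-2\le j\le n$, the points $y_j$, $y_j+\alpha_{j+1}v_j$ and $z_j$ lie within $C\sqrt{M_n}$ of $x^*$, and $\|p_j\|\le C\sqrt{M_n}$. Moreover,

$$g(x)\le\tfrac s2(x-x^*)^2,\qquad\|\nabla g(x)\|\le s\|x-x^*\|,\qquad\varphi(x)\le p\cdot(x-x^*)\ \text{ for }p\in\partial\varphi(x).$$

It therefore suffices to check nonnegativity and (7).

### 4.1 | Arbitrary inertia

If $s\le4/3$, then $\nabla g$ is $4/3$-Lipschitz. In this subsection we apply Lemma 1 with that constant.

**Lemma 5.** If $s\le4/3$ and (C2) holds, then every run of Algorithm 1 has an energy.

*Proof.* Put $w_n=y_n+\alpha_{n+1}v_n$. By (6),

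$$p_n=w_{n-1}-y_n-\nabla g(w_{n-1})+\tilde e_n,\qquad\|\tilde e_n\|\le(1+s)\|e_n\|. \tag{11}$$

Define

$$t_n=w_{n-1}-y_n,\qquad\chi_n=\tfrac34\big(\nabla g(w_{n-1})-\nabla g(y_n)\big),\qquad\rho_n=\tfrac34\big(\nabla g(w_{n-1})-\nabla g(y_{n-1})\big),$$

$$\ell_n=\tfrac32t_n-2\chi_n,\qquad P_n=\tfrac32\ell_n^2+2\big(\rho_n-\tfrac14t_n\big)^2,$$

and

$$E_n=12(\varphi+g)(y_n)+3\Delta(y_n,w_{n-1})+\tfrac32\Delta(y_n,y_{n-1})+6v_n^2-3\ell_n\cdot v_n+P_n.$$

Then $E_n\ge0$, because $6v^2-3\ell\cdot v+\frac32\ell^2\ge0$.

Fix $n$ and put $a=\alpha_n$. In the rest of this proof, a prime denotes index $n$, no mark denotes index $n-1$, and a superscript minus denotes index $n-2$. Thus $v'=av-t'$. By Lemma 1 and the convexity of $\varphi$, the quantity

$$\begin{aligned}Z={}&3\Delta(w,w^-)+\tfrac32\Delta(w,y^-)+6\Delta(w,y)+3\Delta(y,w)+\tfrac92\Delta(y',w)+3\Delta(y',y)\\&+12\big[\varphi(y)-\varphi(y')+p'\cdot v'\big]+\tfrac92(p'-p)\cdot v'\end{aligned}$$

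is nonnegative.

We expand $E'-E+Z$. This expression and (11) are unchanged when a linear function is moved from $g$ to $\varphi$ and the subgradients are shifted accordingly. We may therefore compute as if $\nabla g(y)=0$. The data are then:

| point $x$ | $y^-$ | $w^-$ | $y$ | $w$ | $y'$ |
|---|---|---|---|---|---|
| $x-y$ | $-v$ | $t$ | $0$ | $av$ | $av-t'$ |
| $\frac34\nabla g(x)$ | $\chi-\rho$ | $\chi$ | $0$ | $\rho'$ | $\rho'-\chi'$ |

All values of $g$ and $\varphi$ cancel. The inner products in the $\Delta$ terms contribute

$$(\rho'-\chi')\cdot(6av-16t')+\rho'\cdot\big((2+14a)v-4t\big).$$

The squares in the $\Delta$ terms contribute

$$-5\chi'^2-3(\rho'-\chi')^2-9\rho'^2+\rho'\cdot(6\chi-2\rho).$$

By (11), the subgradients contribute

$$\big(\tfrac{33}2t'-22\rho'-3\ell\big)\cdot(av-t')+O_n.$$

Adding the remaining quadratic terms of $E'-E$, we find

$$E'-E+Z=-K-(1-a)\big[6(1+a)v^2-3\ell\cdot v-2\rho'\cdot v\big]+O_n, \tag{12}$$

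where

$$\begin{aligned}K={}&6t'^2-10t'\cdot\chi'-6t'\cdot\rho'+8\chi'^2-6\chi'\cdot\rho'+12\rho'^2\\&+\rho'\cdot(4t-6\chi+2\rho)-3\ell\cdot t'+P-P'.\end{aligned}$$

Since $P=\frac72t^2-9t\cdot\chi+6\chi^2-t\cdot\rho+2\rho^2$, a comparison of coefficients shows that

$$K=\tfrac12S_1^2+\tfrac32S_2^2+\tfrac72S_3^2+2S_4^2,$$

with

$$\begin{aligned}S_1&=\tfrac32t'-\rho'-\tfrac52t+3\chi+\rho,&S_3&=\rho'-\tfrac12t',\\S_2&=\tfrac12t'-\rho'-\tfrac12t+\chi-\rho,&S_4&=\chi'-\tfrac14t'-\tfrac32\rho'.\end{aligned}$$

Because $w-y=av$ and $0\le a\le1$, inequality (3) gives $\rho'^2\le\rho'\cdot v\le av^2$. Hence $6av^2-2\rho'\cdot v\ge4\rho'^2$. Put $H=K+4\rho'^2$. Since $K,Z\ge0$, (12) implies

$$E'-E\le-(1-a)\big(H+6v^2-3\ell\cdot v\big)+O_n. \tag{13}$$

Next, $-2\ell=S_1+S_2+4S_3-2\rho'$. The Cauchy–Schwarz inequality gives

$$4\ell^2\le\big(2+\tfrac23+\tfrac{32}7+1\big)H\le9H.$$

Consequently,

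$$H+6v^2-3\ell\cdot v\ge H+6v^2-\tfrac92\sqrt H\,\|v\|\ge c(H+v^2),$$

because $(9/2)^2<24$. Finally, $v'=av-2\rho'+2S_3$, so $v'^2\le C(H+v^2)$. Now (7) follows from (13) and (C2). □

For Algorithm 2, put $d_n=z_n-z_{n-1}$ and $\delta_n=q_n-q_{n-1}$. By (6),

$$v_n=d_n-\delta_n,\qquad p_n=-q_{n-1}-d_n+\alpha_n(d_{n-1}-\delta_{n-1})+e_n. \tag{14}$$

**Lemma 6.** If $s\le4/3$ and (C2) holds, then every run of Algorithm 2 has an energy.

*Proof.* Write $d,\delta$ for $d_n,\delta_n$, and $\bar d,\bar\delta$ for $d_{n-1},\delta_{n-1}$. Lemma 1 and the convexity of $\varphi$ give

$$\begin{aligned}g(z_n)-g(z_{n-1})&\le q_n\cdot d-\tfrac38\delta^2,\\ g(z_{n-2})-g(z_n)&\le-q_{n-2}\cdot(d+\bar d)-\tfrac38(\delta+\bar\delta)^2,\\ \varphi(z_n)-\varphi(z_{n-1})&\le p_n\cdot d,\\ \varphi(z_n)-\varphi(z_{n-2})&\le p_n\cdot(d+\bar d).\end{aligned}$$

Add these inequalities with weights $12,1,4,3$ and use (14). With

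$$\Phi_n=11g(z_n)-g(z_{n-1})+7\varphi(z_n)+3\varphi(z_{n-1})-4q_n\cdot d_n,$$

the result is

$$\begin{aligned}\Phi_n-\Phi_{n-1}\le{}&8\delta\cdot d+\bar\delta\cdot(d+\bar d)-\tfrac92\delta^2-\tfrac38(\delta+\bar\delta)^2\\&+\big(\alpha_n(\bar d-\bar\delta)-d\big)\cdot(7d+3\bar d)+O_n.\end{aligned}$$

Define $E_n=\Phi_n+\frac92\delta_n^2-8\delta_n\cdot d_n+5d_n^2$. Then

$$E_n-E_{n-1}\le-K-(1-\alpha_n)(\bar d-\bar\delta)\cdot(7d+3\bar d)+O_n,$$

where

$$K=\tfrac12(3\bar\delta+2d-2\bar d)^2+\tfrac38(\delta+\bar\delta)^2\ge0.$$

By (3), $\delta\cdot d-\frac34\delta^2\ge0$. Therefore $E_n-E_{n-1}\le-(1-\alpha_n)H+O_n$, where

$$\begin{aligned}H&=K+(\bar d-\bar\delta)\cdot(7d+3\bar d)-\tfrac14\big(\delta\cdot d-\tfrac34\delta^2\big)\\&=\big(\tfrac34\delta+\tfrac12\bar\delta-\tfrac16d\big)^2+5\big(\bar d-\tfrac9{10}\bar\delta+\tfrac3{10}d\big)^2+\tfrac{23}{40}\bar\delta^2+\tfrac{28}{15}\bar\delta\cdot d+\tfrac{137}{90}d^2.\end{aligned}$$

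This form is positive definite in $(d,\delta,\bar d,\bar\delta)$, since

$$\big(\tfrac{28}{15}\big)^2=\tfrac{3136}{900}<\tfrac{3151}{900}=4\cdot\tfrac{23}{40}\cdot\tfrac{137}{90}.$$

Together with (14) and (C2), this proves (7).

For nonnegativity, use $\Delta(z_{n-1},z_n)\ge0$, and apply (4) with $x=z_n$ and $y=z_n-\frac3{10}d$. Since $g\ge0$, we obtain

$$g(z_n)-g(z_{n-1})-q_n\cdot d\ge-\delta\cdot d+\tfrac38\delta^2,\qquad10g(z_n)-3q_n\cdot d\ge-\tfrac35d^2.$$

Hence $E_n\ge\frac{39}8\delta^2-9\delta\cdot d+\frac{22}5d^2\ge0$. □

**Theorem 1.** Assume (A1)–(A4), (C1) and (C2). If $s\le4/3$, then the sequences generated by Algorithms 1 and 2 converge in norm to the solution $x^*$ of (5). For every $s>4/3$, both algorithms can diverge under these assumptions, even on the real line with constant inertia.

*Proof.* Convergence follows from Lemmas 4–6. If $s>4/3$, choose $\alpha\in(0,1)$ with $s>s_*(\alpha)$ and apply Example 6.1 below. □

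### 4.2 | Constant inertia

In this subsection $\alpha_n\equiv\alpha\in(0,1)$ and $s_*=s_*(\alpha)$. Lemma 1 is applied with the constant $s$.

**Lemma 7.** If $s<s_*$, then every run of Algorithm 1 has an energy.

*Proof.* Put $a=\alpha/2$ and

$$w_n=y_n+\alpha v_n,\qquad G_n=\nabla g(w_n),\qquad\nu_n=G_n-G_{n-1},$$

$$\pi_n=G_n-\nabla g(y_n),\qquad m_n=\frac{\pi_n^2}{2\alpha s}.$$

By (3), $\pi_n\cdot v_n\ge2m_n$. Combining this with $\Delta(y_n,y_{n-1})\ge0$ gives

$$\begin{aligned}g(y_n)+m_n-g(y_{n-1})-m_{n-1}&\le G_n\cdot v_n-m_n-m_{n-1}-\tfrac1{2s}(\nu_n-\pi_n+\pi_{n-1})^2\\&\le G_n\cdot v_n-\frac{\nu_n^2}{2s(1+2\alpha)}.\end{aligned}$$

The last step is the Cauchy–Schwarz inequality with weights $\alpha,\alpha,1$. We also have

$$g(w_n)-g(w_{n-1})\le G_n\cdot\big((1+\alpha)v_n-\alpha v_{n-1}\big)-\tfrac1{2s}\nu_n^2,$$

and, by the subgradient inequality and the monotonicity of $\partial\varphi$,

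$$\varphi(y_n)-\varphi(y_{n-1})\le\big((1+a)p_n-ap_{n-1}\big)\cdot v_n.$$

Add the three estimates with weights $\frac12,\frac12,1$. As in (11), substitute $p_n=\alpha v_{n-1}-v_n-G_{n-1}+\tilde e_n$. With

$$\Phi_n=\varphi(y_n)+\tfrac12\big[g(w_n)+g(y_n)+m_n-\alpha G_n\cdot v_n\big],$$

we obtain

$$\begin{aligned}\Phi_n-\Phi_{n-1}\le{}&\nu_n\cdot(v_n-av_{n-1})-a\nu_{n-1}\cdot v_n-\tfrac{s_*}{4s}\nu_n^2\\&-(1+a)v_n^2+(3a+2a^2)\,v_n\cdot v_{n-1}-2a^2v_n\cdot v_{n-2}+O_n.\end{aligned}$$

Set $S_n=\frac12\nu_n-v_n+av_{n-1}$ and $\mathcal E_n=\Phi_n+S_n^2+\frac\alpha4v_n^2$. The last inequality becomes

$$\mathcal E_n-\mathcal E_{n-1}\le-(S_{n-1}+av_n)^2-\tfrac{\alpha(1-\alpha)}4(v_n+v_{n-1})^2-\tfrac{s_*-s}{4s}\nu_n^2+O_n. \tag{15}$$

Now observe that

$$(1+\alpha)v_{n-1}=\tfrac12\nu_{n-1}+a(v_n+v_{n-1})+a(v_{n-1}+v_{n-2})-(S_{n-1}+av_n).$$

Thus the squares in (15), at indices $n$ and $n-1$, control $v_{n-1}^2$ and $v_n^2$. The error at index $n-1$ involves only $v_{n-1}$, $e_{n-1}$ and $e_{n-2}$, so it is also $O_n$. Hence $E_n=\mathcal E_n+\mathcal E_{n-1}$ satisfies (7).

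Finally, $\Delta(y_n,w_n)\ge0$ and $s<s_*$ give

$$2\Phi_n\ge(1+\alpha)m_n-\alpha\pi_n\cdot v_n\ge-\frac{s\alpha^3}{2(1+\alpha)}v_n^2\ge-\frac\alpha3v_n^2.$$

Therefore $\mathcal E_n\ge0$. □

**Lemma 8.** If $s<s_*$, then every run of Algorithm 2 has an energy.

*Proof.* Use the abbreviations $d,\delta,\bar d,\bar\delta$ of Lemma 6, and put

$$a=\frac{\alpha}{2(1+\alpha)}<\frac14,\qquad\kappa=\frac12+a=\frac1{s_*},\qquad\theta=\frac{\alpha(1-a)}{2\kappa}.$$

Then $1-\theta=(1-\alpha a)/(2\kappa)$. Add the following inequalities:

- $\Delta(z_n,z_{n-1})\ge0$, with weight $1$;
- inequality (3) for $z_n,z_{n-1}$, with weight $a$;
- the two inequalities for $\varphi$ in the proof of Lemma 6, with weights $1-2a$ and $a$.

For $\Phi_n=g(z_n)-aq_n\cdot d_n+(1-a)\varphi(z_n)+a\varphi(z_{n-1})$, relation (14) gives

$$\Phi_n-\Phi_{n-1}\le\delta\cdot d-\tfrac\kappa s\delta^2+\big(\alpha(\bar d-\bar\delta)-d\big)\cdot\big((1-a)d+a\bar d\big)+O_n.$$

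Define

$$\mathcal E_n=\Phi_n+\kappa^2\delta_n^2-\delta_n\cdot d_n+\big(1-\theta+\alpha a-\tfrac\alpha4\big)d_n^2.$$

Completing the square in $\bar\delta$, we obtain

$$\begin{aligned}\mathcal E_n-\mathcal E_{n-1}\le{}&-\big(\kappa\bar\delta-\bar d+\theta(d+\bar d)\big)^2-\big(\theta(1-\theta)-\tfrac\alpha4\big)(d+\bar d)^2\\&-\kappa\big(\tfrac1s-\kappa\big)\delta^2+O_n.\end{aligned}$$

Here $1/s>\kappa$. Also $0<1-2\theta=(1-\alpha)/(2\kappa)\le1-\alpha$, so

$$\theta(1-\theta)-\tfrac\alpha4\ge\tfrac14\alpha(1-\alpha)>0.$$

The squares at indices $n$ and $n-1$ therefore control $\delta,\bar\delta,d,\bar d$, and both errors are $O_n$. By (14), $E_n=\mathcal E_n+\mathcal E_{n-1}$ satisfies (7).

Inequality (4) gives $\Phi_n\ge-\frac{a^2}{2\kappa}d^2$. Moreover, $\kappa^2\delta^2-\delta\cdot d\ge-\frac1{4\kappa^2}d^2$. Hence

$$\mathcal E_n\ge\frac a{2\kappa}\Big[\frac1\kappa-a-\alpha-\kappa(1-\alpha)\Big]d^2\ge0,$$

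because $1/\kappa-a>1>\alpha+\kappa(1-\alpha)$. □

**Theorem 2.** Fix $s>0$, $\alpha_n\equiv\alpha\in(0,1)$, and either of Algorithms 1 and 2. The following statements are equivalent.

(I) The iterates converge in norm to $x^*$ for every problem satisfying (A1)–(A4) with normalized step size $s$, every sequence satisfying (C1), and all starting points.

(II) $s<2(1+\alpha)/(1+2\alpha)$.

*Proof.* Lemmas 4, 7 and 8 show that (II) implies (I). Examples 6.1 and 6.2 show that (I) fails when $s>s_*$ and when $s=s_*$, respectively. □

**Remark 2.** Table 1 compares the admissible inertia with the conditions recalled in Sect. 1. In the first two columns, Theorem 1 also allows arbitrary nonconstant inertia satisfying (C2).

**TABLE 1** Supremum of the admissible constant inertia $\alpha<1$, rounded to three decimals

| Condition | $s=1.2$ | $s=4/3$ | $s=1.4$ | $s=1.5$ | $s=1.8$ |
|---|---|---|---|---|---|
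| $1-3\alpha>\frac s2(1-\alpha)^2$ | 0.208 | 0.186 | 0.174 | 0.155 | 0.079 |
| $s(1+\alpha)<2$ | 0.667 | 0.500 | 0.429 | 0.333 | 0.111 |
| Exact condition (2) | 1 | 1 | 0.750 | 0.500 | 0.125 |

## 5 | THEORETICAL APPLICATIONS

### 5.1 | Split feasibility problems

Let $C_1,Q_1$ be closed convex sets with $C_1\cap A^{-1}(Q_1)\ne\emptyset$. Taking their indicator functions as $\psi_1,\psi_2$ gives $W_1=P_{C_1}$, $W_2=P_{Q_1}$ and $L=1$. Remark 1 and Theorems 1 and 2 yield the following result.

**Corollary 1.** Assume (A4) and (C1), and let $AA^*$ be a positive multiple of the identity. Run either adaptive SFP algorithm of [3, Theorems 7 and 8] with $\sigma_n\equiv\sigma>0$ and without its stopping test. Then $x_n\to x^*$ in each of the following cases:

(I) $\sigma\le4/3$ and (C2) holds;

(II) $\alpha_n\equiv\alpha\in(0,1)$ and $\sigma<s_*(\alpha)$.

Neither range can be enlarged, since Examples 6.1 and 6.2 are problems of this kind.

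### 5.2 | Composite minimization problems

The energies also apply when the two functions have no common minimizer.

**Theorem 3.** Let $f$ be convex with $L_f$-Lipschitz gradient on a Hilbert space. Let $\psi$ be proper, convex and lower semicontinuous, and suppose that $f+\psi$ has a minimizer. Consider

$$u_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda\psi}\big(u_n-\lambda\nabla f(u_n)\big).$$

Assume one of the following:

(I) $0<\lambda L_f\le4/3$ and (C2) holds;

(II) $\alpha_n\equiv\alpha\in(0,1)$ and $0<\lambda L_f<s_*(\alpha)$.

Then $\sum_n\|x_{n+1}-x_n\|^2<\infty$, and $\{x_n\}$ converges weakly to a minimizer of $f+\psi$. Neither range of step sizes can be enlarged.

*Proof.* Fix a minimizer $x^*$ and define

$$g(x)=\lambda\big[f(x)-f(x^*)-\nabla f(x^*)\cdot(x-x^*)\big],$$

$$\varphi(x)=\lambda\big[\psi(x)-\psi(x^*)+\nabla f(x^*)\cdot(x-x^*)\big].$$

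Both functions are nonnegative, and their common zero set is $\Omega=\operatorname{argmin}(f+\psi)$. The iteration reads $x_{n+1}=\operatorname{prox}_\varphi(u_n-\nabla g(u_n))$. This is Algorithm 1 with $s=\lambda L_f$ and $\beta_n=0$.

Lemmas 5 and 7 and inequalities (8) and (9) use neither (C1) nor (5). Thus (9) gives $\sum_nR_n<\infty$. Inequality (8) holds with any $x\in\Omega$ in place of $x^*$, so $\|\xi_n-x\|$ converges. Since $\xi_n-y_n\to0$, the sequence $\|y_n-x\|$ converges as well. Also $p_n,q_n\to0$, so every weak cluster point of $\{y_n\}$ lies in $\Omega$. By Opial's lemma [16], these two properties imply that $y_n=x_{n+1}$ converges weakly to a point of $\Omega$.

For sharpness, take $f(x)=x^2/2$ and $\psi=0$ on $\mathbb R$, with $x_0=1$ and $x_1=-1$. If $\lambda\ge s_*(\alpha)$, then $(\lambda-1)(1+2\alpha)\ge1$, and induction gives $(-1)^nx_n\ge1$. Every $\lambda>4/3$ satisfies $\lambda\ge s_*(\alpha)$ for some $\alpha\in(0,1)$. □

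**Remark 3.** Inequality (13) holds for all $\alpha_n\in[0,1]$. In the setting of Theorem 3 with $\lambda L_f\le4/3$, the sequence $E_n$ of Lemma 5 is therefore nonincreasing even with full inertia and arbitrary restarts. In particular, the objective values stay bounded without a safeguard. We do not claim convergence of the iterates when $\sup_n\alpha_n=1$.

## 6 | EXAMPLES

In all three examples, $\tau=0$, $\mu=1/4$, $\alpha_n\equiv\alpha\in(0,1)$ and $W_1=I$. The two algorithms therefore coincide.

For the first two examples, take the SFP with $\mathcal H_1=\mathcal H_2=C_1=\mathbb R$, $Q_1=\{0\}$, $A=I$ and $\lambda=s$. Then $x^*=0$ and $y_n=-ru_n$, where $r=s-1$. Put $\zeta_n=(-1)^{n+1}x_n$. For $s<2$, the same iteration also arises within the step size ranges of [3], by taking $B_2=0$, $f_2=I$ and $\sigma\gamma=s$.

**Example 6.1** (Beyond the threshold). Let $s>s_*(\alpha)$, that is, $r(1+2\alpha)>1$. Take $D=I$, $x_0=0$, $x_1=1$ and any sequence satisfying (C1). Then

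$$\zeta_{n+1}=r(1-\beta_n/4)\big((1+\alpha)\zeta_n+\alpha\zeta_{n-1}\big).$$

Thus $\zeta_n>0$ for $n\ge1$. For some $\varrho>1$ and all large $n$, we have $\zeta_{n+1}\ge\varrho\min\{\zeta_n,\zeta_{n-1}\}$. Hence $|x_n|\to\infty$.

**Example 6.2** (At the threshold). Let $r(1+2\alpha)=1$ and $Dx=x-1$. We use oscillating coefficients, a device known from counterexamples for Halpern's iteration [17]. Take $\beta_n=1/(n+1)$ for even $n$ and $\beta_n=2^{-n}$ for odd $n$. Then (C1) holds, and

$$(\zeta_{n+1}+r\alpha\zeta_n)-(\zeta_n+r\alpha\zeta_{n-1})=\tfrac14(-1)^n\beta_n(1-y_n).$$

If $x_n\to0$, then $y_n\to0$. The partial sums of the left side would be bounded, while those of the right side would tend to infinity. Hence no choice of starting points gives convergence to $x^*$.

**Example 6.3** (General monotone data). The familiar rotation example shows that Theorem 1 does not extend to all maximal monotone $B_2$. Identify $\mathbb R^2$ with $\mathbb C$, and take $A=D=I$, $f_2=0$, $B_2x=\mathrm ix$, $\gamma=1$ and $\lambda=1/2$. Then

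$$x_{n+1}=(1-\beta_n/4)\,T\big((1+\alpha)x_n-\alpha x_{n-1}\big),\qquad T=\tfrac14(3-\mathrm i).$$

At $\alpha=1$, the limiting characteristic roots are $z_\pm=T\pm\sqrt{T^2-T}$. They satisfy

$$(|z_+|^2-1)(|z_-|^2-1)=1-|T|^2-2|T^2-T|=\tfrac18(3-2\sqrt5)<0.$$

For $\alpha<1$ close to $1$, one root therefore lies outside the unit circle and the other inside.

Perron's theorem [18] applies to a linear recurrence whose coefficients converge, whose last coefficient never vanishes, and whose limiting roots have distinct moduli. It states that each root is the limit of $x_{n+1}/x_n$ for some solution. Thus, for every sequence satisfying (C1), some run is unbounded.

## 7 | CONCLUSION

For the split minimization problems in (A2) and (A3) with a constant step size, condition (1) can be replaced by $\sup_n\alpha_n<1$ exactly when $s\le4/3$. For constant inertia, the exact range is $s<2(1+\alpha)/(1+2\alpha)$. Both limits are independent of the order of the two steps, and both carry over to the inertial forward–backward method.

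Two cases are not settled here: the exact bound on nonconstant inertia when $4/3<s<2$, and the adaptive step size when it varies from one iteration to the next.
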